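# A Short Proof for Workload-Optimal Histograms on Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A workload-optimal histogram is a step function with $B$ pieces that minimizes the weighted squared error to a given signal. Muthukrishnan, Strauss and Zheng showed that, for integer data and stored positive integer weights, a $(1+\epsilon)$-approximate histogram can be built in one linear-time pass. The working space and post-processing time are polynomial in $B$, $1/\epsilon$, and the logarithms of the length and magnitude of the input. Their proof uses weight classes, wavelets, robust representations and an approximate dynamic program.

We prove the same theorem without these tools. The algorithm starts a new block whenever the error of the current block reaches a threshold, and it doubles the threshold after every $O(B/\epsilon^2)$ blocks. At the end it runs the textbook exact dynamic program on the blocks. The analysis is one counting argument and the triangle inequality. The time per item is constant in the worst case, and the weights need no preprocessing. We also give a separate, self-contained proof of their randomized extension to non-adaptive streams of additive updates.

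## 1 Introduction

A histogram replaces a long signal by a few intervals, with one value for each. Database systems keep histograms to answer queries approximately without consulting the data. Some positions are queried more often than others, so the error at each position is naturally weighted by a *workload*.

Formally, a *$B$-bucket histogram* is a real vector $\mathbf H$, indexed by $[0,N)$, that is constant on each part of a partition of $[0,N)$ into at most $B$ intervals. Given a signal $\mathbf A$ and weights $w$, its error is
$$\|\mathbf A-\mathbf H\|_w^2=\sum_i w_i(\mathbf A[i]-\mathbf H[i])^2,$$
and $\mathbf H_{\rm opt}$ denotes a $B$-bucket histogram of least error. In the *time-series model*, the entries of $\mathbf A$ arrive once, from left to right. In the *turnstile model*, $\mathbf A$ is given by a stream of additive updates.

Jagadish et al. [9] compute $\mathbf H_{\rm opt}$ for a stored signal by dynamic programming in time $O(N^2B)$. Guha, Koudas and Shim [7] approximate the dynamic programming table on a stream, at a cost per item that grows with $B$ and $1/\epsilon$. For uniform weights, Gilbert et al. [3] treat the turnstile model, and Guha et al. [6] obtain a linear-time pass over a time series. Both go through a *robust* representation, one that cannot be improved much by adding $B$ buckets.

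Muthukrishnan, Strauss and Zheng [12] extend these results to workloads. For their main result, [12, Theorem 16], they round the weights and split the stream by weight class. They build a robust representation of each substream with the wavelet algorithm of [6], and show that the recombination is linearly robust. They then run an approximate dynamic program on it, supported by a range-counting structure, and transfer the guarantee back to $\mathbf A$ by a near-orthogonality argument.

Later work offers other routes. The linear-time streaming algorithm of Guha, Koudas and Shim [8] applies to general bucket errors. It buffers the input, extends $B$ levels of an approximate table after each batch by binary search, and controls the loss across levels and batches. Guha [5] runs thresholded algorithms for several guesses of the optimum. A run that fails is restarted on its own summary, and the analysis bounds the error accumulated by repeated summarization. The closest construction to ours is the segmentation coreset of Rosman et al. [13], which greedily cuts the signal into blocks of small error. It gets its threshold from a preliminary bicriteria approximation, and it handles streams by merge-and-reduce.

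How much of this is needed? We show that the threshold does not have to be estimated or guessed, and that no decision has to be revisited. The threshold can depend only on the number of blocks made so far.

Our contributions are as follows. Suppose that the data are integers with $\|\mathbf A\|_w^2\le M$, that the weights are integers in $[1,M]$, and that $0<\epsilon\le1$.

- (Time series.) We prove [12, Theorem 16] in full, as Theorem 6 below. A deterministic pass, with constant worst-case time per item, stores three exact sums for each of $O(B\epsilon^{-2}\log M)$ blocks. The best histogram that is constant on these blocks is $(1+\epsilon)$-optimal. Besides the dynamic program of [9], the proof uses only Lemmas 4 and 5.

- (Turnstile updates, stored $w$.) We also prove the dynamic version, [12, Theorem 18], for updates that do not depend on the algorithm's random choices. In place of the robust-histogram theorem of [3], we use a standard heavy-hitters sketch, whose proof we include, and the Cauchy–Schwarz inequality. The main theorem does not depend on this part.

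The ingredients have precedents. Greedy blocks of small error, and the fact that a histogram cuts few of them, appear in [13]. Similar counting drives the merging algorithm of Acharya et al. [1]. Doubling a cost after a fixed quota of openings, while keeping everything already opened, is the rule of Liberty, Sriharsha and Sviridenko [10] for online $k$-means. Terzi and Tsaparas [14] run the exact dynamic program on a pre-segmented signal to get a constant factor. What we add is the combination, and the short proof that it gives the full theorem. We do not claim to improve the best known polynomial bounds.

Section 2 has the preliminaries. Section 3 gives the algorithm and the main theorem, Section 4 treats updates, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Definitions and a lemma from previous work

**Definition 1** *Moments and error. Write $\langle\mathbf X,\mathbf Y\rangle_w=\sum_i w_i\mathbf X[i]\mathbf Y[i]$, with norm $\|\cdot\|_w$. The moments of a signal $\mathbf X$ on an interval $I$ are*
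$$W(I)=\sum_{i\in I}w_i,\qquad S(I)=\sum_{i\in I}w_i\mathbf X[i],\qquad Q(I)=\sum_{i\in I}w_i\mathbf X[i]^2 .$$
*The error of a nonempty interval is*
$$\operatorname{err}(I)=\min_h\sum_{i\in I}w_i(\mathbf X[i]-h)^2=Q(I)-\frac{S(I)^2}{W(I)},$$
*and the minimum is attained at the weighted mean $h=S(I)/W(I)$.*

The moments of an interval are differences of the moments of two prefixes.

**Definition 2** *Aligned histograms. Given $0=x_0<x_1<\dots<x_m=N$, call the intervals $[x_{j-1},x_j)$ blocks. A histogram is aligned if it is constant on every block.*

**Lemma 3 ([9])** *Given the moments of $\mathbf X$ on the prefixes $[0,x_j)$, an aligned $B$-bucket histogram nearest to $\mathbf X$ can be found with $O(Bm^2)$ arithmetic operations and $O(Bm)$ stored numbers.*

## 3 Algorithm

This section treats the time-series model. We cut the stream into few blocks, each with error far below the optimum. A histogram is non-constant on fewer than $B$ blocks, so aligning it costs little. Lemma 3 then finds the best aligned histogram.

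### 3.1 Notation and Basics

As in [12, Section 3.1 and Theorem 16], the entries of $\mathbf A$ are integers of either sign, the weights are integers in $[1,M]$, and $\|\mathbf A\|_w^2\le M$. (If $M$ bounds the unweighted squared norm instead, replace $M$ by $M^2$.) We take $N,M\ge2$, $1\le B\le N$ and $0<\epsilon\le 1$. Logarithms are to base 2, and arithmetic on words of $O(\log(NM/\epsilon))$ bits takes unit time. Put
$$E=\|\mathbf A-\mathbf H_{\rm opt}\|_w^2 .$$

For the signal $\mathbf A$, every interval $I$ satisfies
$$\operatorname{err}(I)=0\qquad\text{or}\qquad \tfrac12\le \operatorname{err}(I)\le M. \tag{1}$$
For the upper bound, take $h=0$. For the lower bound, note that distinct integers $p,q$ satisfy $(p-h)^2+(q-h)^2\ge\frac12$ for every $h$.

### 3.2 Blocks from a Doubling Threshold

The pass has one integer parameter $k>B$.

> Set $a\leftarrow0$ and $\tau\leftarrow\frac12$.
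>
> For $i=0,1,\dots,N-1$: if $\operatorname{err}([a,i])\ge\tau$, then *mark* $i$ and set $a\leftarrow i$.
>
> Immediately after every $k$th mark, double $\tau$.

The blocks begin at $0$ and at the marked positions. We maintain the moments of the prefix read so far, and with each mark $i$ we store the moments of $[0,i)$. Each item therefore takes a constant number of operations.

**Lemma 4** *The pass makes at most $k(\log M+2)+1$ blocks, and each has error at most $4E/(k-B)$.*

The reason is that the $k$ marks preceding a doubling certify that the threshold was still $O(E/(k-B))$.

### 3.3 Histogram extracted from the blocks

**Lemma 5** *Suppose that every block has error at most $\delta$ for a real signal $\mathbf X$. For every $B$-bucket histogram $\mathbf G$, there is an aligned $B$-bucket histogram $\mathbf G'$ with*
$$\|\mathbf X-\mathbf G'\|_w\le\|\mathbf X-\mathbf G\|_w+2\sqrt{B\delta}.$$

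### 3.4 Main Result

Taking $k=B+\lceil144B/\epsilon^2\rceil$, we obtain the main theorem of [12].

**Theorem 6** *Let $w$ have integer entries in $[1,M]$, let $\mathbf A$ be an integer signal with $\|\mathbf A\|_w^2\le M$, and let $0<\epsilon\le1$. There is a deterministic algorithm that reads $\mathbf A$ in time series, looking up $w_i$ when $\mathbf A[i]$ arrives, and outputs a $B$-bucket histogram $\mathbf H$ with*
$$\|\mathbf A-\mathbf H\|_w^2\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2 .$$
*It does not preprocess $w$. The pass takes $O(1)$ worst-case time per item and $O(B\epsilon^{-2}\log M)$ words besides the storage for $w$. Post-processing takes time and space $\left(\frac{B\log N\log M}{\epsilon}\right)^{O(1)}$.*

## 4 Streaming Updates

Now $\mathbf A$ starts at zero and receives updates "add $v$ to $\mathbf A[i]$", where $v$ is an integer of either sign. We use the Haar basis adapted to the weights [4], which Matias and Urieli [11] applied to workload-based wavelet synopses.

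**Definition 7** *Weighted Haar basis. Halve $[0,N)$ recursively, as evenly as possible, to get a binary tree of intervals of depth $L=\lceil\log N\rceil$. Each $j\in[1,N)$ is the splitting point of exactly one internal node $I_j$, whose children we call $I'_j$ and $I''_j$. Let $\phi_0$ be the all-ones vector, and for $j\ge1$ put*
$$\phi_j=W(I''_j)\,\mathbf 1_{I'_j}-W(I'_j)\,\mathbf 1_{I''_j}.$$
*For every $j$, put $\psi_j=\phi_j/\|\phi_j\|_w$.*

For $j\ge1$, the vector $\phi_j$ is supported on $I_j$ and has weighted sum zero. It is therefore orthogonal to every vector that is constant on $I_j$. This includes $\phi_0$ and the vectors of all nodes that strictly contain $I_j$ or are disjoint from it. Hence the $N$ vectors $\psi_j$ form an orthonormal basis for $\langle\cdot,\cdot\rangle_w$.

A pair of adjacent positions lies in at most $L$ internal nodes. So a $B$-bucket histogram is non-constant on at most $(B-1)L$ nodes, and it has at most $BL$ nonzero coefficients in this basis.

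We estimate coefficients with CountSketch [2], combined with the usual bit tests for locating large entries (compare [3]). The following statement is standard.

**Lemma 8** *For an integer $K\ge1$ and $0<\gamma<1$, there is a randomized sketch of a vector $c\in\mathbb R^N$ under additive updates with the following property. For any fixed $c$, it lists the nonzero entries of a vector $\hat c$ that satisfies, with probability at least $1-\gamma$,*
$$\max_j|c_j-\hat c_j|\le T/\sqrt K .$$
*Here $T$ is the Euclidean norm of $c$ with its $K$ entries of largest magnitude removed. The size of the sketch, the length of the list, and the number of operations per update or query are $(K\log(N/\gamma))^{O(1)}$.*

Since histograms have few nonzero coefficients, accuracy in each coefficient separately is enough.

**Lemma 9** *Let $\hat{\mathbf A}$ be a real signal with $|\langle\mathbf A-\hat{\mathbf A},\psi_j\rangle_w|\le\theta$ for all $j$, and let $\mathbf H$ be an optimal $B$-bucket histogram for $\hat{\mathbf A}$. Then*
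$$\|\mathbf A-\mathbf H\|_w\le\sqrt E+2\theta\sqrt{2BL}.$$

**Theorem 10** *Let $w$ have integer entries in $[1,M]$, let $0<\epsilon\le1$, and let $0<\gamma<1$. There is a randomized data structure that preprocesses $w$ in time and space $O(N)$ and supports the following operations.*

- *Update: add an integer $v$ to $\mathbf A[i]$.*
- *Build: return a $B$-bucket histogram that, with probability at least $1-\gamma$, has error at most $(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_w^2$ for the current $\mathbf A$.*

*The updates must be independent of the structure's random choices and must keep $\|\mathbf A\|_w^2\le M$. The additional space and the time per operation are $\left(\frac{B\log(N/\gamma)\log M}{\epsilon}\right)^{O(1)}$.*

## 5 Concluding Remarks

In the time-series model, a workload only changes the three sums that are accumulated. The pass reads each weight once, in order. Theorem 6 therefore holds with no stored workload if $w_i$ arrives together with $\mathbf A[i]$. Likewise, a compressed workload needs only a sequential decoder, whose time and space add to ours, and no range-counting structure. This does not conflict with the lower bounds of [12], where one of the two vectors is read entirely before the other.

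The turnstile algorithm is different in this respect, since it needs random access to the prefix sums of $w$. We have not considered compressing those sums.

## A Appendix—Proofs

**Lemma 3** *Given the moments of $\mathbf X$ on the prefixes $[0,x_j)$, an aligned $B$-bucket histogram nearest to $\mathbf X$ can be found with $O(Bm^2)$ arithmetic operations and $O(Bm)$ stored numbers.*

*Proof.* Let $D[b,j]$ be the least error on $[0,x_j)$ of an aligned histogram with at most $b$ buckets. Then $D[b,0]=0$, and $D[0,j]=\infty$ for $j>0$. For $b,j\ge1$, choosing the last bucket gives
$$D[b,j]=\min_{0\le i<j}\Big(D[b-1,i]+\operatorname{err}([x_i,x_j))\Big).$$
Fill in the table, trace the minimizers back from $D[B,m]$, and give each bucket its weighted mean. ∎

**Lemma 4** *The pass makes at most $k(\log M+2)+1$ blocks, and each has error at most $4E/(k-B)$.*

*Proof.* By (1), marks are made only while the threshold is at most $M$. There are at most $\log M+2$ such thresholds, and each produces at most $k$ marks. This bounds the number of blocks.

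Let $\tau$ be the final threshold. Every block has error less than $\tau$, because either it is a single position, or its last position was tested and left unmarked. If $\tau=\frac12$, every block has error $0$ by (1).

Otherwise, $k$ marks were made at threshold $\tau/2$. So there are positions $a_0<a_1<\dots<a_k$ with
$$\operatorname{err}([a_{j-1},a_j])\ge\tau/2\qquad(1\le j\le k).$$
A pair of adjacent positions lies in at most one of these $k$ intervals. Hence $\mathbf H_{\rm opt}$ is constant on more than $k-B$ of them, and it pays at least $\tau/2$ on each of those. A single position lies in at most two of the intervals, so $(k-B)\tau/2\le2E$. ∎

**Lemma 5** *Suppose that every block has error at most $\delta$ for a real signal $\mathbf X$. For every $B$-bucket histogram $\mathbf G$, there is an aligned $B$-bucket histogram $\mathbf G'$ with $\|\mathbf X-\mathbf G'\|_w\le\|\mathbf X-\mathbf G\|_w+2\sqrt{B\delta}$.*

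*Proof.* There are fewer than $B$ blocks on which $\mathbf G$ is not constant. On each of them, replace $\mathbf X$ by its weighted mean over the block, and replace $\mathbf G$ by whichever of its values on the block is nearest to that mean. Call the results $\mathbf X'$ and $\mathbf G'$.

Then $\mathbf G'$ is aligned. Its values, listed block by block, form a subsequence of $\mathbf G[0],\dots,\mathbf G[N-1]$, so it has at most $B$ buckets. Also $\|\mathbf X-\mathbf X'\|_w^2\le B\delta$, and $|\mathbf X'-\mathbf G'|\le|\mathbf X'-\mathbf G|$ at every position. Therefore
$$\|\mathbf X-\mathbf G'\|_w\le\sqrt{B\delta}+\|\mathbf X'-\mathbf G'\|_w\le\sqrt{B\delta}+\|\mathbf X'-\mathbf G\|_w\le2\sqrt{B\delta}+\|\mathbf X-\mathbf G\|_w.\qquad∎$$

**Theorem 6** *(Time series; stated in Section 3.4.)*

*Proof.* Run the pass with $k=B+\lceil144B/\epsilon^2\rceil$, and let $\mathbf H$ be the histogram given by Lemma 3. By Lemma 4, every block has error at most $\delta=\epsilon^2E/(36B)$. Since $\mathbf H$ is the best aligned histogram, Lemma 5 with $\mathbf G=\mathbf H_{\rm opt}$ gives
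$$\|\mathbf A-\mathbf H\|_w^2\le\big(\sqrt E+2\sqrt{B\delta}\big)^2=(1+\epsilon/3)^2E\le(1+\epsilon)E .$$

The moments are integers of $O(\log(NM))$ bits, and the test in the pass is the integer comparison $2(QW-S^2)\ge(2\tau)W$. So the pass takes constant time per item. It stores $O(1)$ words for each of $m=O(B\epsilon^{-2}\log M)$ blocks.

Post-processing takes $O(Bm^2)$ arithmetic operations. Each finite table entry is a sum of at most $B$ fractions of $O(\log(NM))$ bits, so these operations can be done exactly within the stated bound. ∎

This completes the proof of the main theorem. The remaining proofs concern updates.

**Lemma 8** *(Sketch with $\max_j|c_j-\hat c_j|\le T/\sqrt K$; stated in Section 4.)*

*Proof.* Put $\eta=T/\sqrt K$, and let $R$ be the least power of two with $R\ge4(8L+1)K$. One *trial* draws two independent functions $g:[0,N)\to[0,R)$ and $\sigma:[0,N)\to\{\pm1\}$, each with uniform, pairwise independent values. For every cell $u<R$, bit position $t<L$ and bit $z$, it maintains the counter
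$$y[u,t,z]=\sum_{i:\ g(i)=u,\ \operatorname{bit}_t(i)=z}\sigma(i)c_i .$$
The trial estimates $c_j$ by $\sigma(j)\,y[g(j),0,\operatorname{bit}_0(j)]$. Each cell $u$ *names* the index whose $t$th bit is the $z$ maximizing $|y[u,t,z]|$, with ties broken arbitrarily.

Fix $j$. Call the trial *good for $j$* if, in each of the $2L$ counters of cell $g(j)$, the total contribution of the indices other than $j$ has magnitude at most $\eta/2$. In a good trial, the estimate of $c_j$ is correct to within $\eta/2$. If also $|c_j|>\eta$, then the counters of this cell that contain $j$ exceed $\eta/2$ in magnitude and the others do not, so the cell names $j$.

The probability that one of the $K$ largest entries, other than entry $j$, falls in cell $g(j)$ is at most $K/R$. In any one counter of that cell, the contribution of the remaining indices other than $j$ has second moment at most $T^2/R$. By Markov's inequality, its magnitude exceeds $\eta/2$ with probability at most $4K/R$. (If $T=0$, this contribution vanishes.) So the trial is good for $j$ with probability at least $1-(8L+1)K/R\ge3/4$.

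Run an odd number $O(\log(N/\gamma))$ of independent trials. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$, every $j$ has a majority of good trials. For each index $j<N$ that is named in some trial, let $\hat c_j$ be the median of its estimates over all trials. Set the other entries to zero. On the event above, each named entry is correct to within $\eta/2$, and each unnamed entry has $|c_j|\le\eta$. There are $2RL$ counters and at most $R$ names per trial, which gives the resource bounds. ∎

**Lemma 9** *If $|\langle\mathbf A-\hat{\mathbf A},\psi_j\rangle_w|\le\theta$ for all $j$, and $\mathbf H$ is an optimal $B$-bucket histogram for $\hat{\mathbf A}$, then $\|\mathbf A-\mathbf H\|_w\le\sqrt E+2\theta\sqrt{2BL}$.*

*Proof.* Put $d=\|\mathbf A-\mathbf H\|_w$. Expanding $\|\hat{\mathbf A}-\mathbf H\|_w^2\le\|\hat{\mathbf A}-\mathbf H_{\rm opt}\|_w^2$ gives
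$$d^2-E\le2\langle\mathbf A-\hat{\mathbf A},\ \mathbf H_{\rm opt}-\mathbf H\rangle_w .$$
The vector $\mathbf H_{\rm opt}-\mathbf H$ has at most $2BL$ nonzero coefficients. Applying Cauchy–Schwarz to these coefficients, we get
$$d^2-E\le2\theta\sqrt{2BL}\,\|\mathbf H_{\rm opt}-\mathbf H\|_w\le2\theta\sqrt{2BL}\,(d+\sqrt E).$$
If $d=0$ there is nothing to prove. Otherwise, divide by $d+\sqrt E$. ∎

**Theorem 10** *(Turnstile updates; stated in Section 4.)*

*Proof.* Store the prefix sums of $w$. By walking down the tree, we can then find the support and values of any $\phi_j$, and the integer $\|\phi_j\|_w^2$, in time $O(L)$.

To avoid square roots, let $\rho_j$ be the power of two with $\rho_j\le\|\phi_j\|_w<2\rho_j$, and put $\lambda_j=\|\phi_j\|_w/\rho_j\in[1,2)$. Apply Lemma 8, with $K=\lceil288BL/\epsilon^2\rceil$, to the vector
$$c_j=\langle\mathbf A,\phi_j\rangle_w/\rho_j=\lambda_j\langle\mathbf A,\psi_j\rangle_w .$$
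An update $(i,v)$ adds $v\,w_i\,\phi_j[i]/\rho_j$ to $c_j$. This is nonzero only for $j=0$ and the at most $L$ internal nodes containing $i$.

To build a histogram, obtain $\hat c$ from the sketch and define
$$\hat{\mathbf A}=\sum_j\frac{\hat c_j}{\lambda_j}\,\psi_j=\sum_j\frac{\hat c_j\,\rho_j}{\|\phi_j\|_w^2}\,\phi_j .$$
If $\hat c$ has $r$ nonzero entries, the endpoints and splitting points of their nodes cut $[0,N)$ into at most $3r+1$ blocks on which $\hat{\mathbf A}$ is constant. Its moments on these blocks follow from its values and the prefix sums of $w$. By Lemma 5 with $\delta=0$, some optimal $B$-bucket histogram for $\hat{\mathbf A}$ is aligned. So Lemma 3 finds an optimal histogram $\mathbf H$ for $\hat{\mathbf A}$, and we return it.

For the accuracy, remove from $\mathbf A$ the at most $BL\le K$ coefficients at which $\mathbf H_{\rm opt}$ has a nonzero coefficient. Those that remain are also coefficients of $\mathbf A-\mathbf H_{\rm opt}$, so their squares sum to at most $E$. Since $\lambda_j<2$, this gives $T\le2\sqrt E$. Hence, with probability at least $1-\gamma$, every $j$ satisfies
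$$|\langle\mathbf A-\hat{\mathbf A},\psi_j\rangle_w|=|c_j-\hat c_j|/\lambda_j\le2\sqrt{E/K}.$$
Lemma 9 now gives
$$\|\mathbf A-\mathbf H\|_w^2\le\big(1+4\sqrt{2BL/K}\big)^2E\le(1+\epsilon/3)^2E\le(1+\epsilon)E .$$

Finally, all the arithmetic can be done exactly. The counters are dyadic rationals of $O(\log(NM))$ bits. The values of $\hat{\mathbf A}$ have a common denominator, and numerators, of $O((r+1)\log(NM))$ bits. The numbers in the dynamic program therefore have length polynomial in $B$, $r$ and $\log(NM)$. The time and space bounds follow from Lemmas 3 and 8. ∎
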